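\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\conv}{Conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bW}{\mathbf W}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\br}{\mathbf r}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
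\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bdel}{\bm\delta}
\newcommand{\mID}{m_{\rm ID}}
\newcommand{\mSS}{m_{\rm SS}}

\title{\bf Topic Models with Few Documents:\\ Identifiability and the Cost of Sufficient Scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Volume minimization identifies $k$ topics from $k$ pure documents. The sufficiently scattered (SS) condition allows the documents to be mixed, and we study how many more documents are then needed. Suppose that the documents mix $t\ge 2$ topics, in the sense of the geometric mean of their inverse Simpson indices. We prove that the smallest corpus that identifies every full-rank topic matrix has $k+\Theta(t)$ documents. The lower bound applies to every condition on the mixing weights that could replace SS. The SS condition meets a second obstruction: with $k+o(\log k/\log\log k)$ documents, it forces almost every topic to have an almost pure document. We construct SS corpora showing that this threshold is sharp in order, and that $k+O(t)$ documents suffice once $t\ge\log^2k$. These corpora tolerate noise of the best possible order. We also determine, up to a constant factor, the largest volume ratio between a polytope with few vertices and its smallest enclosing simplex.
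\end{abstract}

\noindent Keywords: Topic models, Identifiability, Sufficiently scattered, Volume minimization, Lower bounds, Polytopes with few vertices.

\section{Introduction}

A topic model \citep{blei} describes $d$ documents over a vocabulary of $V$ words through a factorization
\[
\mathbf U_{V\times d}=\bC_{V\times k}\bW_{k\times d}
\]
into column-stochastic matrices. The columns of $\bC$ are the topics, and the column $\bw_j$ of $\bW$ holds the mixing weights of document $j$. Since the factorization is rarely unique, one selects the topic simplex of smallest volume that contains the columns of $\mathbf U$.

\citet{chen} show that this rule recovers every full-rank $\bC$ when $\bW$ is \emph{sufficiently scattered} (SS). Their finite-sample analysis is built on a small part of the corpus: their Assumption (A3) asks for $s$ documents that are scattered on their own, and $s$ enters both the assumption and the error bound. With pure documents, $s=k$. Without them, the sufficient condition in their Proposition~5 uses $k(k-1)$ documents, each dominated by one topic.

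How small can such a set be when its documents are substantially mixed? To measure mixing, define the \emph{effective number of topics} of a document and of a corpus by
\[
\tau(\bw)=\frac1{\|\bw\|_2^2},\qquad \tau(\bW)=\Big(\prod_{j=1}^d\tau(\bw_j)\Big)^{1/d}.
\]
Thus $1/\tau(\bw)$ is the probability that two words of the document come from the same topic, and a document spread evenly over $t$ topics has $\tau=t$. We call $m=d-k$ the \emph{surplus} of the corpus. This paper addresses two questions.
\begin{enumerate}
\item \emph{Identifiability.} What surplus is needed to identify the topics when $\tau(\bW)\ge t$, whichever condition on $\bW$ is used?
\item \emph{Sufficient scattering.} What surplus does the SS condition need, and when is it larger than the surplus needed for identifiability?
\end{enumerate}

\subsection{Related Work}

\subsubsection{Separability and Sufficient Scattering}

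Separability, in the form of pure documents or anchor words, is the classical route to identifiability \citep{donoho,arora}. The SS condition was used for nonnegative matrix factorization by \citet{huang14}, for volume minimization by \citet{fu} and \citet{lin}, and for topic models by \citet{huang16} and \citet{chen}. \citet{barbarino} prove robustness to noise under an expanded version of it. The use of $\|\bw\|_2$ as a purity index is standard in hyperspectral unmixing; see \citet{lin}.

\subsubsection{The Number of Documents}

Each row of an SS matrix has at least $k-1$ zeros \citep{huang14,gillis}. Counting nonzero entries then gives $\tau(\bW)\le m+1$. A related bound follows from the theorem of \citet{tikhomirov} on the distance between the Euclidean ball and polytopes with few vertices. Both arguments use the ball that SS places inside $\conv(\bW)$, so they say nothing about identifiability without SS. Neither excludes a bounded surplus as $k\to\infty$. On the side of existence, \citet{luce} check SS numerically for random sparse matrices with $5k$ and $10k$ columns. We know of no earlier construction of an SS corpus with surplus $o(k)$ whose documents all stay away from purity.

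\subsubsection{Smallest Enclosing Simplices}

Improving on \citet{gh}, \citet{gmp} show that every convex body $K\subset\R^n$ lies in a simplex $S$ with $(\vol S/\vol K)^{1/n}\le C\sqrt n$, and that the ball attains this order. Our first question requires a version of this bound that depends on the number of vertices of $K$.

\subsection{Summary of Our Contribution}

Call $\bW$ \emph{identifying} if volume minimization recovers every full-rank $\bC$ from $\bC\bW$ (Definition~\ref{def:id}). Let $\mID(k,t)$ and $\mSS(k,t)$ be the smallest surplus of an identifying matrix and of an SS matrix, respectively, with $k$ rows and $\tau(\bW)\ge t$. Put $\ell_k=\log k/\log\log k$.

\begin{theorem}\label{thm:main}
Let $k$ exceed an absolute constant and let $2\le t\le k/4$. Then
\[
\mID(k,t)\asymp t,\qquad
t+\ell_k\ \lesssim\ \mSS(k,t)\ \lesssim\ t+t^{3/4}\sqrt{\log k}+\log k .
\]
Moreover, for each fixed $\delta>0$,
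\[
\mSS(k,t)\asymp
\begin{cases}
\log k/\log\log k, & 2\le t\le(\log k)^{2/3-\delta},\\
t, & \log^2k\le t\le k/4,
\end{cases}
\]
where the constants in the first case depend on $\delta$. The upper bounds on $\mSS$ are attained by matrices in which every document has $\tau(\bw_j)\ge t$.
\end{theorem}

The theorem shows how far the identifiability result of \citet{chen} can be improved in terms of corpus size. For $t\ge\log^2k$, no condition on the mixing weights saves more than a constant factor in the surplus. For bounded $t$, SS needs an unbounded surplus while identifiability needs a bounded one. Between the two displayed ranges, our bounds on $\mSS$ do not match; their ratio is $O((\log k\cdot\log\log k)^{1/4})$.

The term $\ell_k$ comes from a structure theorem (Theorem~\ref{thm:pure}): below this surplus, SS implies an approximate form of the separability condition that it was designed to relax. The proof of $\mID\asymp t$ also gives a sharp refinement of the bound of \citet{gmp} for polytopes with few vertices (Corollary~\ref{cor:geo}).

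\subsection{Notation and Organization}

Throughout, $k\ge3$, $\bW=(w_{fj})$ is a $k\times d$ column-stochastic matrix, $m=d-k$ and $M=m+1$. We write $\be_f$ and $\bdel_j$ for the coordinate vectors of $\R^k$ and $\R^d$, $\one$ for an all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\bW_J$ for the submatrix with columns in $J$. Vector inequalities are entrywise. The convex hull of the columns of $\bC$ is $\conv(\bC)$, its $(k-1)$-dimensional volume is $|\conv(\bC)|$, and $\Delta^{k-1}=\conv(\mathbf I_k)$. The dual cone of $\bW$ and its section are
\[
\cone(\bW)^*=\{\bx:\bW^T\bx\ge0\},\qquad P(\bW)=\{\bx\in\cone(\bW)^*:\one^T\bx=1\}.
\]
The letters $c,C$ denote positive absolute constants that may change from line to line, and $\lesssim$, $\asymp$ hide such constants.

Section~\ref{sec:id} treats identifiability, Section~\ref{sec:ss} treats the SS condition, and Section~\ref{sec:disc} lists open questions. Complete proofs are in the supplementary material.

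\section{Identifiability with Few Documents}\label{sec:id}

\subsection{Identifiability under Volume Minimization}

The first sentence of the following definition is the notion used by \citet{chen}.

\begin{definition}[Identifying weights]\label{def:id}
A pair $(\bC,\bW)$ is \emph{identifiable} if, for all column-stochastic $\bar\bC,\bar\bW$ of the same sizes, $\bar\bC\bar\bW=\bC\bW$ and $|\conv(\bar\bC)|\le|\conv(\bC)|$ imply that $\bar\bC$ is a column permutation of $\bC$. The matrix $\bW$ is \emph{identifying} if $(\bC,\bW)$ is identifiable for every column-stochastic $\bC$ of rank $k$.
\end{definition}

Theorem~2 of \citet{chen} says that SS matrices are identifying. By definition, being identifying is the weakest hypothesis on $\bW$ under which the conclusion of that theorem holds. It has the following algebraic form.

\begin{lemma}\label{lem:crit}
$\bW$ is identifying if and only if every $k\times k$ matrix $\bB$ with
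\begin{equation}\label{eq:B}
\one^T\bB=\one^T,\qquad \bB\bW\ge0,\qquad|\det\bB|\ge1
\end{equation}
is a permutation matrix. In that case $\bW$ has rank $k$.
\end{lemma}

\begin{theorem}\label{thm:id}
(i) Every identifying matrix satisfies $\tau(\bW)\le C(m+1)$.

(ii) For all $1\le m\le k$, there is an identifying matrix with surplus $m$ and $\tau(\bW)\ge(m+1)/(32e)$.
\end{theorem}

For part (i), we find $k$ nonnegative vectors in the row space of $\bW$ that sum to $\one$ and have a large determinant. They are the barycentric coordinates of the documents in a competing simplex. If the documents are too mixed, Hadamard's inequality shows that the competitor is smaller than the true simplex. For part (ii), we fix the row space first and let the rows of $\bW$ maximize a determinant within it.

\begin{remark}[Most documents are mixed]\label{rem:most}
In the matrix of part (ii), each topic occurs in $M$ documents, so the arithmetic mean of the $\tau(\bw_j)$ is at most $M$. Their geometric mean is at least $M/(32e)$. Since $\log(\tau/M)\le\tau/M$, the fraction of documents with $\tau(\bw_j)\le\sqrt M$ is $O(1/\log M)$, uniformly in $k$.
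\end{remark}

\subsection{Geometric Interpretation}

For a full-dimensional polytope $K\subset\R^{k-1}$, let
\[
\rho(K)=\min_{S\supseteq K}\big(\vol S/\vol K\big)^{1/(k-1)},
\]
where $S$ ranges over simplices.

\begin{corollary}\label{cor:geo}
For $1\le m\le k$, the supremum of $\rho(K)$ over polytopes with at most $k+m$ vertices is of order $\sqrt m$.
\end{corollary}

Thus the bound $C\sqrt k$ for general convex bodies improves to $C\sqrt m$, and $2k$ vertices already suffice to reach the order of the ball.

\section{Sufficient Scattering with Few Documents}\label{sec:ss}

\begin{definition}[SS condition]
$\bW$ is \emph{sufficiently scattered} if
\begin{itemize}
\item[(S1)] $\|\bx\|\le\one^T\bx$ for all $\bx\in\cone(\bW)^*$;
\item[(S2)] equality holds in (S1) only for nonnegative multiples of $\be_1,\dots,\be_k$.
\end{itemize}
\end{definition}

\subsection{Small Scattered Corpora Are Almost Separable}

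The lower bound uses only (S1), so it also covers the variants of SS that modify (S2).

\begin{theorem}\label{thm:pure}
Suppose that $\bW$ satisfies (S1), and let $0<\epsilon\le1/2$. Then there are at least
\[
d-\epsilon k-(M/\epsilon)^{CM}
\]
documents that each put weight greater than $1-\epsilon$ on a single topic, with these topics all distinct.
\end{theorem}

If $m=o(\ell_k)$, the choice $\epsilon=(\log k)^{-2}$ makes the last term $k^{o(1)}$. Hence all but $o(k)$ topics have a document that gives them weight $1-o(1)$. By Remark~\ref{rem:most}, identifiability has no such consequence, even for a fixed large $m$.

Here is the idea. The linear relations among the documents attach to each document a point in a space of dimension at most $M$, as in a Gale diagram. If $k$ is much larger than $M^{CM}$, most of these points fall into tight clusters. When two documents are in one cluster, slack can be moved from the constraint of one to the constraint of the other. Condition (S1) is tight at every $\be_f$, and this forces the two documents to have nearly the same inner product with any third one. A third document cannot overlap a whole cluster, so most documents are nearly orthogonal to each other. Almost $k$ sparse, nonnegative, nearly orthogonal vectors in $\R^k$ must mostly be close to coordinate vectors.

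\subsection{Scattered Corpora without Nearly Pure Documents}

\begin{theorem}\label{thm:con}
Let $k$ exceed an absolute constant, let $2\le t\le k/4$, and let $Q\ge2$ and $u\ge1$ be integers. There is an SS matrix $\bW$ with $\tau(\bw_j)\ge t$ for every $j$ and
\begin{equation}\label{eq:surplus}
m\le C\left[tQ^2\Big(1+\frac{\sqrt t}{u}\Big)+u\Big(1+\frac{\log k}{\log Q}\Big)\right].
\end{equation}
Moreover,
\begin{equation}\label{eq:margin}
\min_f\|\bx-\be_f\|^2\le1280\,(1-\|\bx\|^2)\qquad\text{for all }\bx\in P(\bW).
\end{equation}
\end{theorem}

The topics are arranged in blocks, each with two halves. Each topic has one document, which gives it weight of order $t^{-1/2}$ and spreads the rest over the opposite half of its block. These documents alone are not scattered, and repairing the blocks one by one would cost order $k$ further documents. We repair them all at once with two shared families. The first controls the sum of $\bx$ over the blocks. The second uses a $Q$-ary code to prevent a vector $\bx\in P(\bW)$ with a large entry in one block from placing much mass in the others.

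\subsection{The Noise Perturbed SS Condition}

\citet{chen} call $\bW$ \emph{$(\alpha,\beta)$-SS} if it satisfies (S1) and the following condition.
\begin{itemize}
\item[(S3)] If $\bW^T\bx\ge-\alpha\|\bx\|\one$ and $\big|\|\bx\|-\one^T\bx\big|\le\alpha\|\bx\|$, then $\|\bx-\lambda\be_f\|\le\beta\lambda$ for some $f$ and $\lambda\ge0$.
\end{itemize}
Here $\alpha$ is the tolerated noise level. For fixed $\beta\le1/2$, our corpora tolerate the same order of noise as a corpus of pure documents.

\begin{proposition}\label{prop:noise}
For $0<\alpha\le1/k$, the matrix in Theorem~\ref{thm:con} is $(\alpha,C\sqrt{k\alpha})$-SS. It is also $(\alpha,C_{\bW}\alpha)$-SS, with $C_{\bW}$ independent of $\alpha$. For $k\ge4$, no column-stochastic matrix is $(1/k,1/2)$-SS.
\end{proposition}

\subsection{Comparison with Existing Results}

Suppose that every document is required to have $\tau(\bw_j)\ge2$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:noise}, the smallest number of documents that can be $(\alpha,O(\alpha))$-SS as $\alpha\to0$, which is the property sought for Assumption (A3) of \citet{chen}, is
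\[
s=k+\Theta(\log k/\log\log k).
\]
The sufficient condition in their Proposition~5 uses $k(k-1)$ less mixed documents, while the count of zeros gives only $s\ge k+1$. Their Proposition~6, which takes $s=k$ for weights drawn from a density, can be read only as a statement about (S3), because a square matrix satisfying (S1) is a permutation matrix. None of our proofs uses their finite-sample theorems.

\section{Discussion}\label{sec:disc}

We have found the order of the smallest surplus of an identifying corpus for all $2\le t\le k/4$, and that of an SS corpus outside a polylogarithmic window of $t$. The results concern the best possible placement of the documents, and the constants in the construction are large. Three questions remain. (1)~What is the order of $\mSS(k,t)$ for $t$ between $(\log k)^{2/3}$ and $\log^2k$? (2)~For $t<\log^2k$, can an identifying matrix with surplus $O(t)$ have $\tau(\bw_j)\ge t$ for every document, and not only in geometric mean? (3)~How much smaller can the corpus be when zeros of $\bC$ are also used, as in Remark~2.2 of \citet{chen}? Our lower bound covers conditions on $\bW$ alone.

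\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

Section~\ref{app:main} proves the theorems and Corollary~\ref{cor:geo}. Section~\ref{app:tech} proves the lemmas and Proposition~\ref{prop:noise}.

\section{Proofs of Main Theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:id}(i)}

The competing simplex is supplied by the following lemma.

\begin{lemma}\label{lem:basis}
Let $L\subseteq\R^d$ be a subspace of dimension $k=d-m$ that contains $\one$. There are a column-stochastic $k\times d$ matrix $\bY$ with rows in $L$, and a set $J$ of $k$ columns, such that $|\det\bY_J|\ge c^dM^{-k/2}$.
\end{lemma}

Apply the lemma to the row space of $\bW$ and write $\bY=\bB\bW$. Since $\one^T\bB\bW=\one^T\bW$ and $\bW$ has rank $k$, we have $\one^T\bB=\one^T$. Lemma~\ref{lem:crit} gives $|\det\bB|\le1$. By Hadamard's inequality,
\[
\prod_{j\in J}\tau(\bw_j)\le(\det\bW_J)^{-2}\le(\det\bY_J)^{-2}\le c^{-2d}M^k.
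\]
Each of the other $m$ documents has $\tau\le k$, and $k^m=M^m(k/M)^m\le M^me^k$. Hence $\tau(\bW)^d\le c^{-2d}e^dM^d$. \qed

\subsection{Proof of Theorem~\ref{thm:id}(ii)}\label{app:design}

The rows of $\bW$ will come from a saturated D-optimal design for $M$ factors. We bound its determinant by the classical second-moment method for random determinants.

\emph{Step 1: the row space.} Split $[d]$ into $M$ classes of sizes $q_a\in\{\lfloor d/M\rfloor,\lceil d/M\rceil\}$. Since $M\le d\le2k$, we have $1\le q_a\le4k/M$. Let $L$ consist of the vectors whose $M$ class sums are equal, so that $\dim L=k$. A \emph{transversal} is a $0/1$ vector with exactly one $1$ in each class. Every nonnegative vector in $L$ is a nonnegative combination of transversals.

Let $\by$ be a uniformly random transversal. The matrix $\mathbb E\,\by\by^T$ has eigenvalue $1/q_a$ on the zero-sum vectors supported in class $a$, and eigenvalue $\sum_a1/q_a$ on $\mathbb E\,\by$. These vectors span $L$. If $\bY$ has $k$ independent copies of $\by$ as rows, then
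\begin{equation}\label{eq:Edet}
\mathbb E\det(\bY\bY^T)=k!\,\det\big(\mathbb E\,\by\by^T|_L\big)\ge k!\Big(\frac M{4k}\Big)^k\ge\Big(\frac M{4e}\Big)^k.
\end{equation}

\emph{Step 2: the matrix.} For a positive vector $\bm\mu\in\R^d$, maximize
\[
\det(\bY\bY^T)\Big/\prod_{f=1}^k(\bm\mu^T\by_f)^2
\]
over sets $\{\by_1,\dots,\by_k\}$ of transversals, written as the rows of $\bY$. By unique factorization, the denominators belonging to different sets are non-proportional polynomials in $\bm\mu$. The maximizing set is therefore unique for $\bm\mu$ outside a proper algebraic subset. Choose such a $\bm\mu$ so close to $\one$ that this set also maximizes $\det(\bY\bY^T)$, and that the numbers $\bm\mu^T\by_f$ are within a factor $2$ of each other. From now on $\bY$ denotes this maximizer.

Let $\tilde\bY$ have rows $\by_f/\bm\mu^T\by_f$, and obtain $\bW$ by scaling the columns of $\tilde\bY$ to sum to one. No column is zero, because the rows span $L$. If column $j$ of $\bY$ has $D_j$ ones, then $\tau(\bw_j)\ge D_j/2$.

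\emph{Step 3: $\bW$ is identifying.} Let $\bB$ satisfy \eqref{eq:B}. The rows $\bz_f$ of $\bB\tilde\bY$ are nonzero nonnegative vectors in $L$. Their sum is the sum of the rows of $\tilde\bY$, so $\sum_f\bm\mu^T\bz_f=k$. Each $\bz_f/\bm\mu^T\bz_f$ is a convex combination of normalized transversals $\by/\bm\mu^T\by$. Expanding the determinant on $L$ multilinearly, and using the maximality of $\tilde\bY$ and the AM--GM inequality, we obtain
\[
1\le|\det\bB|\le\prod_f\bm\mu^T\bz_f\le1.
\]
Thus every $\bm\mu^T\bz_f$ equals one, and every tuple with positive weight in the expansion is an ordering of the rows of $\tilde\bY$. Two such orderings cannot differ in exactly one place. Hence each convex combination has a single term, and $\bB$ is a permutation matrix.

\emph{Step 4: mixing.} Call a set $J$ of $k$ columns \emph{admissible} if the $m$ omitted columns lie in different classes. If $J$ omits two columns $j,j'$ of one class, then $\bdel_j-\bdel_{j'}\in L$ vanishes on $J$, so $\bY_J$ is singular. If $J$ is admissible, it contains a whole class, whose columns sum to $\one$. Every column of $\bY$ is then an integer combination of the columns in $J$. It follows that $|\det\bY_J|$ is the same for all admissible $J$. By Hadamard's inequality, the Cauchy--Binet formula and \eqref{eq:Edet}, every admissible $J$ satisfies
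\begin{equation}\label{eq:deg}
\prod_{j\in J}D_j\ge(\det\bY_J)^2\ge2^{-d}\Big(\frac M{4e}\Big)^k\ge\Big(\frac M{16e}\Big)^k.
\end{equation}
The $D_j$ in each class sum to $k$, so each class has a column with $D_j\ge M/4$. Let $J$ omit such columns only. Then $\prod_{j=1}^dD_j\ge(M/(16e))^d$, and $\tau(\bW)\ge M/(32e)$. \qed

\subsection{Proof of Corollary~\ref{cor:geo}}

After an affine map, and repeating vertices if necessary, $K=\conv(\bW)$ for a column-stochastic $k\times(k+m)$ matrix of rank $k$. The simplices containing $K$ are the sets $\conv(\bB^{-1})$ with $\bB$ invertible, $\one^T\bB=\one^T$ and $\bB\bW\ge0$. Take $\bB\bW=\bY$ from Lemma~\ref{lem:basis}. Then
\[
\frac{|\conv(\bB^{-1})|}{\vol K}\le\frac{|\conv(\bB^{-1})|}{|\conv(\bW_J)|}=\frac1{|\det\bY_J|}\le(CM)^{k/2}.
\]
Since $M^{1/(k-1)}$ is bounded, $\rho(K)\le C\sqrt m$.

For the matrix of Section~\ref{app:design}, the smallest enclosing simplex is $\Delta^{k-1}$. The simplices $\conv(\bW_J)$ cover $K$, and only admissible $J$ contribute volume. Hadamard's inequality and \eqref{eq:deg} give
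\[
\frac{\vol K}{\vol\Delta^{k-1}}\le\sum_J|\det\bW_J|\le4^k\Big(\frac{32e}M\Big)^{k/2}.
\]
Hence $\rho(K)\ge c\sqrt m$. \qed

\subsection{Proof of Theorem~\ref{thm:pure}}

We first recall the count of zeros \citep{huang14}. Under (S1), $\cone(\bW)^*$ contains no line, so $\bW$ has rank $k$. Each $\be_f$ belongs to $\cone(\bW)^*$ and spans an extreme ray of the larger cone $\{\|\bx\|\le\one^T\bx\}$. It therefore spans an extreme ray of $\cone(\bW)^*$, and at least $k-1$ constraints are active there. Thus
\begin{equation}\label{eq:rows}
\text{each row of $\bW$ has at most $M$ nonzero entries.}
\end{equation}
Define
\[
\mathcal B=\{\bz\in\R^d:\ \bW^T\bv\ge\bz\text{ and }\bW^T\bv'\ge-\bz\text{ for some }\bv,\bv'\text{ with }\one^T\bv=\one^T\bv'=1\}.
\]

\begin{lemma}\label{lem:swap}
Assume (S1). Let $0<\eta\le1/10$, $j\ne j'$ and $\bdel_{j'}-\bdel_j\in\eta\mathcal B$. Then $|\bw_l^T(\bw_{j'}-\bw_j)|\le7\sqrt\eta$ for all $l\notin\{j,j'\}$.
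\end{lemma}

Set
\[
D=2M/\epsilon,\qquad\sqrt\eta=(\epsilon/D)^2/9,\qquad R=M/\sqrt\eta .
\]

\emph{Step 1: clustering.} The set $\mathcal B$ is convex and symmetric, and it contains the cube $[-1/k,1/k]^d$ (take $\bv=\bv'=\one/k$). It also contains the subspace $\{\bW^T\bx:\one^T\bx=0\}$, which has codimension $M$. Its gauge $\|\cdot\|_{\mathcal B}$ is therefore a norm on a quotient space of dimension at most $M$.

Call a document \emph{sparse} if it has at most $D$ nonzero weights. By \eqref{eq:rows}, at most $kM/D=\epsilon k/2$ documents are not sparse. A sparse document $j$ has a weight $w_{fj}\ge1/D$. Taking $\bv=\bv'=\be_f$ shows that $\|\bdel_j\|_{\mathcal B}\le D$. By the volumetric bound, the ball of radius $D$ is covered by at most $(1+6D/\eta)^M$ balls of radius $\eta/3$. This splits the sparse documents into at most that many clusters, with $\bdel_{j'}-\bdel_j\in\eta\mathcal B$ inside each cluster.

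Call a document \emph{good} if it is sparse and its cluster has at least $R+2$ members. The number $b$ of other documents satisfies
\begin{equation}\label{eq:bad}
2b\le\epsilon k+2(R+2)(1+6D/\eta)^M\le\epsilon k+(M/\epsilon)^{CM}.
\end{equation}

\emph{Step 2: near orthogonality.} Let $j$ be good and let $l\ne j$. By \eqref{eq:rows}, $\sum_{j'}\bw_l^T\bw_{j'}\le M$. So the cluster of $j$ contains some $j'\notin\{j,l\}$ with $\bw_l^T\bw_{j'}\le M/R=\sqrt\eta$. By Lemma~\ref{lem:swap},
\begin{equation}\label{eq:orth}
\bw_l^T\bw_j\le8\sqrt\eta<(\epsilon/D)^2.
\end{equation}

\emph{Step 3: counting.} Say that topic $f$ is \emph{heavy} in document $j$ if $w_{fj}\ge\epsilon/D$. By \eqref{eq:orth}, no topic is heavy in two good documents. Every good document has a heavy topic, and it has at least two if its largest weight is at most $1-\epsilon$. If $g$ good documents have largest weight above $1-\epsilon$, then
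\[
g+2(d-b-g)\le k,\qquad\text{so}\qquad g\ge2d-k-2b\ge d-2b .
\]
The dominant topics of these $g$ documents are heavy, and hence distinct. Now apply \eqref{eq:bad}. \qed

\subsection{Proof of Theorem~\ref{thm:con}}

We use two lemmas. For $\bz\in\R^p$ and $S\subseteq[p]$, write $z(S)=\sum_{a\in S}z_a$.

\begin{lemma}\label{lem:net}
There is an absolute constant $p_0$ with the following property. For each $p\ge p_0$, there is a family $\mathcal F$ of at most $Cp$ subsets of $[p]$, each of size at least $p/4$, such that $\one^T\bz=1$ and $z(S)\ge0$ for all $S\in\mathcal F$ imply
\[
\|\bz\|_\infty\le1,\qquad\|\bz\|^2\le1-\tfrac1{10}(1-\|\bz\|_\infty).
\]
\end{lemma}

\begin{lemma}\label{lem:code}
For integers $N,Q\ge2$, there is a family $\Psi$ of at most $C(1+\log N/\log Q)$ functions $[N]\to[1/16,9/16]$ with the following property. For each $i_0\in[N]$ there is a function $\varphi$ such that $\varphi$ and $2-\varphi$ are nonnegative combinations of members of $\Psi$, and
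\[
\varphi(i_0)=1,\qquad0\le\varphi(i)\le1-\frac1{16Q^2}\quad(i\ne i_0).
\]
\end{lemma}

Note first that \eqref{eq:margin} implies SS. Indeed, it makes $P(\bW)$ bounded. If a nonzero $\bx\in\cone(\bW)^*$ had $\one^T\bx\le0$, then $\bx-(\one^T\bx)\one/k$ would be a nonzero recession direction of $P(\bW)$. So $P(\bW)$ generates $\cone(\bW)^*$, and (S1) and (S2) follow from \eqref{eq:margin}.

We describe each document by the inequality $\bw^T\bx\ge0$ that it imposes. Its weights are the coefficients of this inequality, scaled to sum to one. Set
\[
\gamma=\sqrt{8t}\ge4,\qquad K=16Q^2(1+4\gamma/u),
\]
and let $n$ be the smallest multiple of $u$ with $n\ge\max(480K\gamma^2,p_0)$. Put $\lambda=\gamma/n$ and $\kappa=\gamma^2/n$. Then $n$ is bounded by the right side of \eqref{eq:surplus}, and
\begin{equation}\label{eq:par}
\lambda\le\kappa/4,\qquad 6K\kappa\le1/80.
\end{equation}

\emph{Step 0: the case $k<32n$.} Use the documents $x(S)\ge0$ from Lemma~\ref{lem:net} with $p=k$, and the $k$ documents $x_f+\frac12\one^T\bx\ge0$. There are $O(n)$ of them, and each has $\tau\ge k/4\ge t$. For $\bx\in P(\bW)$ let $\zeta=1-\|\bx\|_\infty$, so that $1-\|\bx\|^2\ge\zeta/10$. If $\zeta<1/2$, the entry $x_f$ of largest modulus is positive, and $\|\bx-\be_f\|^2\le2\zeta$. Otherwise $\|\bx-\be_f\|^2\le4\le8\zeta$ for every $f$. This proves \eqref{eq:margin}.

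From now on let $k\ge32n$. We first work with $k'=2nN$ topics, where $N=\lceil k/(2n)\rceil\ge16$.

\emph{Step 1: the documents.} Index the topics by triples $(g,i,a)$, with half $g\in\{0,1\}$, block $i\in[N]$ and position $a\in[n]$. For $\bx\in\R^{k'}$ define
\[
b_{g,i}=\sum_ax_{g,i,a},\qquad b_i=b_{0,i}+b_{1,i},\qquad h_g=\sum_ib_{g,i},\qquad z_{g,a}=\sum_ix_{g,i,a}.
\]
Split $[n]$ into $u$ cells of size $n/u$. Take $\mathcal F$ from Lemma~\ref{lem:net}, on the $2n$ pairs $(g,a)$, and take $\Psi$ from Lemma~\ref{lem:code}. The documents are the following inequalities, for all $g,i,a$, all $S\in\mathcal F$, all $\psi\in\Psi$ and all cells $T$:
\begin{align}
&y_{g,i,a}:=x_{g,i,a}+\lambda b_{1-g,i}\ge0,\tag{D1}\\
&z(S)\ge0,\tag{D2}\\
&h_g-z_{g,a}\ge0,\tag{D3}\\
&\textstyle\sum_i\psi(i)\,b_{g,i}\ge0,\tag{D4}\\
&\textstyle\sum_i\psi(i)\big(b_i-\sum_{a\in T}x_{g,i,a}\big)\ge0.\tag{D5}
\end{align}
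All their coefficients are nonnegative. There are $k'$ documents in (D1), and $O(n+u|\Psi|)$ others.

Let $\bx$ satisfy (D1)--(D5) and $\one^T\bx=1$. Summing (D1) over positions, or over blocks, gives
\begin{equation}\label{eq:YU}
Y_{g,i}:=\sum_ay_{g,i,a}=b_{g,i}+\gamma b_{1-g,i}\ge0,\qquad
U_{g,a}:=\sum_iy_{g,i,a}=z_{g,a}+\lambda h_{1-g}\ge0.
\end{equation}
Since $Y_{0,i}+Y_{1,i}=(1+\gamma)b_i$, the $b_i$ form a probability vector. So do $h_0,h_1$, by (D4) applied to $\varphi+(2-\varphi)$.

Write the largest entry of $\by$ as $1-\epsilon$, so that $\epsilon\le1$. After relabeling the halves, it is $y_{0,i_0,a_0}$. By (D3),
\[
1-\epsilon\le U_{0,a_0}\le h_0+\lambda h_1=1-(1-\lambda)h_1 .
\]
Hence $\epsilon\ge0$ and $h_1\le2\epsilon$.

\emph{Step 2: concentration in block $i_0$.} Let $\varphi$ be the function attached to $i_0$, and let $T$ be the cell containing $a_0$. Applying (D4) to $2-\varphi$ gives $\sum_i\varphi(i)b_{1,i}\le2h_1\le4\epsilon$. Applying (D5) to $\varphi$ then gives
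\begin{align*}
1-\frac{1-b_{i_0}}{16Q^2}\ \ge\ \sum_i\varphi(i)b_i
&\ \ge\ \sum_i\varphi(i)\sum_{a\in T}y_{0,i,a}-\frac\gamma u\sum_i\varphi(i)b_{1,i}
\ \ge\ 1-\epsilon-\frac{4\gamma\epsilon}u .
\end{align*}
Also, $Y_{0,i_0}\le\sum_iY_{0,i}$ says that $b_{i_0}+(\gamma-1)b_{1,i_0}\le1+(\gamma-1)h_1$. Therefore
\begin{equation}\label{eq:block}
1-b_{i_0}\le K\epsilon,\qquad b_{1,i_0}\le h_1+K\epsilon\le2K\epsilon .
\end{equation}

\emph{Step 3: the norm of $\by$.} By \eqref{eq:YU} and \eqref{eq:par},
\[
\sum_{g,a}U_{g,a}^2=\|\bz\|^2+4\lambda h_0h_1+\kappa(h_0^2+h_1^2)\le\|\bz\|^2+\kappa .
\]
We claim that
\begin{equation}\label{eq:y}
\|\by\|^2\le1+\kappa-\epsilon/40 .
\end{equation}
Since $\by\ge0$, we have $\sum_iy_{g,i,a}^2\le U_{g,a}^2$ for every $(g,a)$. If $\|\bz\|_\infty\le1-\epsilon/4$, then \eqref{eq:y} follows from Lemma~\ref{lem:net}. Otherwise, as all entries of $\bz$ are at least $-\lambda$, some pair has $U_{g,a}\ge z_{g,a}>1-\epsilon/4\ge3/4$. For this pair,
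\[
\sum_iy_{g,i,a}^2\le(1-\epsilon)U_{g,a}\le U_{g,a}^2-\tfrac9{16}\epsilon ,
\]
and \eqref{eq:y} follows from $\|\bz\|\le1$.

\emph{Step 4: the norm of $\bx$.} On each half of each block, $\bx$ and $\by$ differ by a constant. Hence
\[
\|\bx\|^2=\|\by\|^2-\frac1n\sum_{g,i}(Y_{g,i}^2-b_{g,i}^2)
=\|\by\|^2-\kappa\sum_i\Big[b_i^2-\Big(2-\frac4\gamma\Big)b_{0,i}b_{1,i}\Big].
\]
Every bracket is nonnegative, because $b_{0,i}b_{1,i}\le b_i^2/4$. By \eqref{eq:block}, $b_{i_0}^2\ge1-2K\epsilon$ and $b_{0,i_0}b_{1,i_0}\le b_{i_0}b_{1,i_0}\le2K\epsilon$. So the bracket for $i_0$ is at least $1-6K\epsilon$. With \eqref{eq:y} and \eqref{eq:par}, we obtain
\[
\|\bx\|^2\le1-\epsilon/40+6K\kappa\epsilon\le1-\epsilon/80 .
\]
For $f=(0,i_0,a_0)$ we have $x_f=1-\epsilon-\lambda b_{1,i_0}\ge1-2\epsilon$. Thus
\begin{equation}\label{eq:320}
\|\bx-\be_f\|^2\le2(1-x_f)\le4\epsilon\le320\,(1-\|\bx\|^2).
\end{equation}

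\emph{Step 5: deleting topics.} Delete $k'-k<2n\le k'/16$ rows, at most $n/2$ from each half of each block, and rescale the columns. Call the result $\bW$. Its surplus is $O(n+u|\Psi|)$, which is \eqref{eq:surplus}.

A vector in $P(\bW)$, extended by zeros, satisfies (D1)--(D5) and hence \eqref{eq:320}. If the topic $f$ in \eqref{eq:320} was deleted, then $320(1-\|\bx\|^2)\ge1$, and every remaining topic $f'$ has $\|\bx-\be_{f'}\|^2\le4\le1280(1-\|\bx\|^2)$. This proves \eqref{eq:margin}.

Finally, a document in (D1) retains between $n/2$ and $n$ coefficients equal to $\lambda$, and at most one coefficient equal to $1$. So it has $\tau\ge(\gamma/2)^2/(1+\kappa)\ge t$. Every other document had at least $k'/4$ nonzero coefficients and retains at least $k/8$. These coefficients are within a factor $9$ of each other, so $\tau\ge k/72\ge t$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

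\emph{Upper bounds on $\mSS$.} Take $Q=2$ and $u=\lceil t^{3/4}/\sqrt{\log k}\rceil$ in Theorem~\ref{thm:con}. This gives $\mSS\lesssim t+t^{3/4}\sqrt{\log k}+\log k$, which is $O(t)$ for $t\ge\log^2k$. For $t\le(\log k)^{2/3-\delta}$, take $u=1$ and $Q=\lceil(\log k)^{\delta/2}\rceil$. This gives $\mSS\lesssim(\log k)^{1-\delta/2}+\ell_k/\delta$.

\emph{Lower bound on $\mSS$.} Let $\bW$ satisfy (S1) and $\tau(\bW)\ge t\ge2$. Since $\tau(\bw_j)$ is at most the number of nonzero entries of $\bw_j$, \eqref{eq:rows} gives $\sum_j\tau(\bw_j)\le kM$. Hence $M\ge t$, and in particular $m\ge M/2$.

Apply Theorem~\ref{thm:pure} with $\epsilon=1/(50M)$, and suppose that $(M/\epsilon)^{CM}\le\epsilon k$. Then all but at most $2\epsilon k$ documents have $\sqrt{\tau(\bw_j)}\le1/(1-\epsilon)$. By the AM--GM and Cauchy--Schwarz inequalities,
\[
\sqrt{\tau(\bW)}\le\frac1d\sum_j\sqrt{\tau(\bw_j)}\le\frac1{1-\epsilon}+\sqrt{2\epsilon M}\le\frac{50}{49}+\frac15<\sqrt2,
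\]
a contradiction. So $k<50M(50M^2)^{CM}$, which gives $M\gtrsim\ell_k$.

\emph{Bounds on $\mID$.} If $\bW$ is square and identifying, then $\bB=\bW^{-1}$ satisfies \eqref{eq:B} by Hadamard's inequality, so $\tau(\bW)=1$. Hence $m\ge1$ when $t\ge2$, and Theorem~\ref{thm:id}(i) gives $\mID\gtrsim t$. If $\lceil32et\rceil\le k$, then Theorem~\ref{thm:id}(ii) gives $\mID\le\lceil32et\rceil$. Otherwise $t\ge\log^2k$, and $\mID\le\mSS\lesssim t$ because SS matrices are identifying \citep[Theorem~2]{chen}. \qed

\section{Proofs of Technical Lemmas and Propositions}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:crit}}

If $\bC=\bar\bC\bB$ has rank $k$ and $\one^T\bB=\one^T$, then $|\conv(\bC)|=|\det\bB|\,|\conv(\bar\bC)|$.

Suppose that $\bW$ is identifying and $\bB$ satisfies \eqref{eq:B}. Let $\bC=\theta\mathbf I+(1-\theta)\one\one^T/k$. For small $\theta>0$, the matrix $\bar\bC=\bC\bB^{-1}=\theta\bB^{-1}+(1-\theta)\one\one^T/k$ is column-stochastic. Applying Definition~\ref{def:id} with $\bar\bW=\bB\bW$ shows that $\bB$ is a permutation matrix.

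Conversely, suppose that only permutation matrices satisfy \eqref{eq:B}. If $\bv^T\bW=0$ for some $\bv\ne0$, choose a small nonzero $\ba$ orthogonal to $\one$ and $\bv$. Then $\mathbf I+\ba\bv^T$ satisfies \eqref{eq:B} and is not a permutation matrix. So $\bW$ has rank $k$. Now let $\bC$ have rank $k$ and let $(\bar\bC,\bar\bW)$ be as in Definition~\ref{def:id}. The two topic matrices have the same column space, so $\bC=\bar\bC\bB$ with $\one^T\bB=\one^T$ and $\bB\bW=\bar\bW$. The volume inequality gives $|\det\bB|\ge1$, so $\bB$ is a permutation matrix. \qed

\subsection{Proof of Lemma~\ref{lem:basis}}

Step~1 is a selection in the style of \citet{dr}, and Step~2 uses the vertex argument of \citet{beck}.

\emph{Step 1: a batch of vectors.} Let $G\subseteq[d]$ and $1\le h\le|G|-m$. We claim that there are $\bz_1,\dots,\bz_h\in L\cap[-1,1]^d$ supported in $G$, and a set $H\subseteq G$ of $h$ \emph{pivots}, such that the minor of these vectors on $H$ has modulus at least $2^{-|G|/2}\sqrt{h!}$.

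The vectors of $L$ that are supported in $G$ and orthogonal to $\bz_1,\dots,\bz_{i-1}$ form a subspace of dimension at least $h-i+1$. Let $\bz_i$ be a vertex of its intersection with the cube. At least $h-i+1$ coordinates of $\bz_i$ are $\pm1$. The Gram determinant is thus at least $h!$, and the Cauchy--Binet formula gives $H$.

\emph{Step 2: groups of coordinates.} Let $A\subseteq[d]$ with $|A|\ge3M$. We claim that there are $q\ge|A|/(7M)$ disjoint sets $G_1,\dots,G_q\subseteq A$ of size $2M$, and nonnegative vectors $\bb_1,\dots,\bb_q\in L$, such that $\bb_i=1$ on $G_i$ and $\sum_i\bb_i\le\one$.

Construct them one at a time. Let $\br\in L$ be $\one$ minus the sum of the vectors already chosen, and let $A'=\{j\in A:r_j=1\}$. If $|A'|\ge3M$, the polytope
\[
\Big\{\bb\in L:\ 0\le\bb\le\br,\ \sum_{j\in A'}b_j=3M\Big\}
\]
contains $3M\br/|A'|$. It is a box cut by $M$ equations, so a vertex $\bb$ has at most $M$ coordinates strictly between their bounds. Within $A'$, therefore, at least $2M$ coordinates of $\bb$ equal $1$, and at most $4M$ are nonzero. Take $\bb$ as the next vector and $2M$ of its unit coordinates in $A'$ as the next group. The process stops after $q\ge1$ steps with $|A|-4Mq<3M$, which proves the claim.

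\emph{Step 3: rounds.} Start with $A_1=[d]$. In round $p$, if $|A_p|\ge3M$, apply Step~2 to $A_p$, and apply Step~1 with $h=M$ to each group. Remove the pivots from $A_p$ to obtain $A_{p+1}$. Then
\[
m<|A_p|/2\le|A_{p+1}|\le\tfrac67|A_p|.
\]
When $|A_p|<3M$, run a last round with the single group $G=A_p$, the vector $\bb=\one$ and $h=|A_p|-m\in[1,2M]$.

This produces $k$ vectors, forming the rows of a matrix $\bZ$, and a set $J$ of $k$ pivots. The vectors of a batch vanish on the pivots of earlier rounds and of the other batches of their round. So $\bZ_J$ is block triangular, and
\[
|\det\bZ_J|\ge\prod_{\text{batches}}2^{-|G|/2}(h/e)^{h/2}.
\]

\emph{Step 4: nonnegativity.} Replace each vector $\bz$, from a batch of size $h$ in round $p$ with associated vector $\bb$, by
\[
\by=\frac{2^{-p}}{2h}(\bb+\sigma\bz),\qquad\sigma\in\{-1,1\}.
\]
Since $0\le\bb+\sigma\bz\le2\bb$, these vectors are nonnegative, and their sum is at most $\sum_p2^{-p}\one\le\one$. Their minor on $J$ is multilinear in the $k$ signs. For some choice of signs, its modulus is at least that of the coefficient of the product of all the signs. For this choice,
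\[
|\det\bY_J|\ge\prod_{\text{batches}}2^{-ph-h-|G|/2}(eh)^{-h/2}\ge c^dM^{-k/2}.
\]
Here we used $h\le2M$, $\sum h=k$, and the fact that $\sum ph$ and $\sum|G|$ are both at most $\sum_p|A_p|\le7d$.

\emph{Step 5: column sums.} The rows $\by_f$ form a basis of $L$, so $\one-\sum_f\by_f=\sum_fa_f\by_f$ for some numbers $a_f$. This vector is nonnegative, so some $a_f\ge0$. Adding it to $\by_f$ makes $\bY$ column-stochastic and multiplies $\det\bY_J$ by $1+a_f\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:swap}}

There are $\bv,\bv'$ with $\one^T\bv=\one^T\bv'=\eta$ and
\[
\bW^T\bv\ge\bdel_{j'}-\bdel_j,\qquad\bW^T\bv'\ge\bdel_j-\bdel_{j'}.
\]
Since $\bw_{j'}^T\bv\ge1$ and $\bw_j^T\bv'\ge1$, both vectors have norm at least $1$. Since $\bv+\bv'\in\cone(\bW)^*$, (S1) gives $\|\bv+\bv'\|\le2\eta$. In particular, $\|\bv\|\le(1+2\eta)\|\bv'\|$.

For each topic $f$, the vector $\be_f+w_{fj}\bv$ lies in $\cone(\bW)^*$. Squaring (S1) for this vector gives
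\[
2w_{fj}v_f+w_{fj}^2\|\bv\|^2\le2w_{fj}\eta+w_{fj}^2\eta^2 .
\]
Sum over $f$ and use $\bw_j^T\bv\ge-1$ to obtain $\|\bw_j\|^2\|\bv\|^2\le2+3\eta$. By symmetry $\|\bw_{j'}\|^2\|\bv'\|^2\le2+3\eta$, so $\|\bw_{j'}\|^2\|\bv\|^2\le(2+3\eta)(1+2\eta)^2\le2+14\eta$.

Put $\ba=\bw_{j'}-\bw_j$. We have $\bw_j^T\bw_{j'}\ge0$ and $\bw_j^T\bv\le2\eta-\bw_j^T\bv'\le2\eta-1$. Hence
\[
\|\ba\|^2\|\bv\|^2\le4+17\eta,\qquad\ba^T\bv\ge2-2\eta .
\]
With $\theta=2/\|\bv\|^2\le2$, it follows that
\[
\|\ba-\theta\bv\|^2=\frac{\|\ba\|^2\|\bv\|^2-4\ba^T\bv+4}{\|\bv\|^2}\le25\eta .
\]
For $l\notin\{j,j'\}$, the numbers $\bw_l^T\bv$ and $\bw_l^T\bv'$ are nonnegative and have sum at most $2\eta$. Therefore $|\bw_l^T\ba|\le5\sqrt\eta+4\eta\le7\sqrt\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:net}}

We use the $\epsilon$-net theorem \citep{hw,blumer}: given a probability distribution on a finite set, a family of events of VC dimension at most $p$, and $0<\theta\le1/2$, there are at most $C(p/\theta)\log(1/\theta)$ points of the support that together meet every event in the family of probability at least $\theta$.

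Apply it with $\theta=\frac12(3/32)^{100}$ to the uniform distribution on subsets of $[p]$ of size at least $p/4$. The events are $\{S:z(S)<0\}$ for $\bz\in\R^p$. They are homogeneous half-spaces, so their VC dimension is at most $p$. Let $\mathcal F$ be the resulting net.

A uniformly random subset of $[p]$ has size below $p/4$ with probability at most $e^{-p/8}$, which is at most $\theta$ for $p\ge p_0$. For such a subset, $2z(S)=1+\sum_a\sigma_az_a$ with independent uniform signs $\sigma_a$. So any $\bz$ as in the lemma satisfies
\begin{equation}\label{eq:tail}
\mathbb P\Big(\sum_a\sigma_az_a<-1\Big)<(3/32)^{100}.
\end{equation}

We now split the sum as in \citet{ms}. By the Paley--Zygmund inequality and symmetry, $\sum_{a\in G}\sigma_az_a\le-\|\bz_G\|/2$ with probability at least $3/32$, for each $G\subseteq[p]$. A single term equals $-|z_a|$ with probability at least $1/2$. By independence and \eqref{eq:tail}, every partition of $[p]$ into at most $100$ parts, of which some are designated singletons, satisfies
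\begin{equation}\label{eq:split}
\sum_{\text{singletons }a}|z_a|+\frac12\sum_{\text{other parts }G}\|\bz_G\|\le1 .
\end{equation}

Order the coordinates so that $|z_1|\ge|z_2|\ge\cdots$, and let $\zeta=1-|z_1|$. The partition into $\{1\}$ and its complement gives $\zeta\ge0$ and $\|\bz\|^2\le(1-\zeta)^2+4\zeta^2$. This is at most $1-\zeta$ when $\zeta\le1/5$.

Suppose that $\zeta>1/5$. By \eqref{eq:split}, $\sum_{a\le50}|z_a|\le1$. Hence $\sum_{a\le50}z_a^2\le4/5$, and $|z_a|\le1/50$ for $a>50$. Distribute the remaining coordinates greedily among $50$ parts whose squared norms differ by at most $1/2500$. By \eqref{eq:split}, one of these parts has norm at most $2/50$, so each has squared norm at most $5/2500$. Therefore $\|\bz\|^2\le4/5+1/10\le1-\zeta/10$. \qed

\subsection{Proof of Lemma~\ref{lem:code}}

Take as an alphabet $Q$ equally spaced points from $1/4$ to $3/4$. By the Gilbert--Varshamov bound, there are $N$ words $(p_{i1},\dots,p_{ir})$ of length $r\le C(1+\log N/\log Q)$, any two of which differ in at least $r/4$ places. For each place $\nu$, put into $\Psi$ the three functions
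\[
i\mapsto p_{i\nu}^2,\qquad i\mapsto2p_{i\nu}(1-p_{i\nu}),\qquad i\mapsto(1-p_{i\nu})^2 .
\]
They take values in $[1/16,9/16]$ and sum to one. The identity
\[
(p-q)^2=(1-q)^2\,p^2-q(1-q)\cdot2p(1-p)+q^2(1-p)^2
\]
shows that, for $q\in[0,1]$, both $1-(p_{i\nu}-q)^2$ and $1+(p_{i\nu}-q)^2$ are nonnegative combinations of them. Set
\[
\varphi(i)=1-\frac1r\sum_{\nu=1}^r(p_{i\nu}-p_{i_0\nu})^2 .
\]
Distinct letters are at least $1/(2Q)$ apart, so $\varphi$ has the stated properties. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}

Let $\bx$ satisfy the hypotheses of (S3), with $\|\bx\|=1$. Then $\bx+\alpha\one$ lies in $\cone(\bW)^*$, and its entries have sum $\sigma\in[1,1+2k\alpha]$. The point $\bp=(\bx+\alpha\one)/\sigma\in P(\bW)$ satisfies $\|\bp-\bx\|\le3k\alpha$, so $1-\|\bp\|^2\le6k\alpha$. By \eqref{eq:margin}, $\|\bx-\be_f\|\le C\sqrt{k\alpha}$ for some $f$.

The second claim holds for every SS matrix. Write $\bp=\sum_{\bv}\pi_{\bv}\bv$ as a convex combination of the vertices of $P(\bW)$. By SS, there is $g>0$ such that $1-\bv^T\bv'\ge g$ for all pairs of vertices other than the pairs $\bv=\bv'=\be_f$. Hence
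\[
1-\|\bp\|^2=\sum_{\bv,\bv'}\pi_{\bv}\pi_{\bv'}(1-\bv^T\bv')\ge g\big(1-\max_f\pi_{\be_f}\big)\ge\frac g2\min_f\|\bp-\be_f\| ,
\]
and $\min_f\|\bx-\be_f\|\le(3+12/g)k\alpha$.

For the last claim, consider $\bx=\be_1+\be_2-a\one$. At $a=0$ we have $\one^T\bx>\|\bx\|$. At $a=1/k$ we have $\one^T\bx=1<\sqrt{2-3/k}=\|\bx\|$. So some $a\in(0,1/k)$ gives $\|\bx\|=\one^T\bx\ge1$, and then $\bW^T\bx\ge-(\|\bx\|/k)\one$ for every column-stochastic $\bW$. Every entry of $\bx$ is at most $\|\bx\|/\sqrt2$. But $\|\bx-\lambda\be_f\|\le\lambda/2$ would imply $x_f\ge\sqrt3\,\|\bx\|/2$. Thus (S3) fails for $(\alpha,\beta)=(1/k,1/2)$. \qed

\end{document}
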